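# A SQUARE-ROOT THRESHOLD FOR INITIAL MARGIN REQUIREMENTS: CONSUMPTION CHOICES AND HEDGING COSTS WITH MANY ACCOUNTS

Claude

*Autonomous unpublished manuscript*

We study an investor who faces an initial margin and a lower maintenance margin, and who may keep several accounts. Returns are Itô processes with bounded coefficients and nondegenerate volatility. Trading is costless, accounts are marked continuously, and interest is computed on the consolidated position. Losses entitle an account to stay below the initial margin, and a sale that leaves a fraction $q$ of the position leaves a fraction $\Gamma(q)$ of this entitlement. Regulation T corresponds to $\Gamma\equiv1$. When the number of accounts need only be almost surely finite, we prove that every consumption plan costs the same as under the maintenance margin alone if and only if $\Gamma(q)>\sqrt q$ for some $q\in(0,1)$.

Two further results concern $N$ accounts and constant coefficients. For CRRA utility of terminal wealth, a binding Regulation T initial margin causes a loss of exact order $1/N$. For any rule above the threshold, the cost of hedging a nonnegative European claim of linear growth has an explicit limit as $N\to\infty$: the maintenance margin face-lifts the payoff at maturity, and the initial margin face-lifts the resulting price at time zero.

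KEY WORDS: initial margin, maintenance margin, Regulation T, account splitting, superreplication, optimal consumption, face-lifting

## 1. INTRODUCTION

A margin account is governed by two requirements. The initial margin applies when credit is extended, and the lower maintenance margin applies afterward. For a long stock position in the United States the rates are 50 and 25 percent. An account whose equity has been pushed between these levels by market losses may keep its loan. Under Regulation T (12 CFR §§220.3–220.5) it may also trade, provided that its shortfall from the initial margin does not grow. What an account may do therefore depends on its history. Fortune (2000) describes these arrangements.

Cuoco and Liu (2000) characterize hedging costs and optimal consumption under margin requirements. They set the two margins equal, and observe in their footnote 2 that the problem would otherwise be path dependent. This leaves open which of the two rates belongs in such a model. For a regulator, the corresponding question is whether the initial margin restricts an investor at all once a maintenance margin is in place.

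We answer these questions for an investor who can keep several accounts, in a continuously marked version of their economy. Call the shortfall that an account is entitled to carry its *allowance*. Suppose that a sale which leaves a fraction $q$ of the position leaves a fraction $\Gamma(q)$ of the allowance. Regulation T preserves the allowance in dollars, so that $\Gamma\equiv1$. Attaching the allowance to the shares gives $\Gamma(q)=q$.

Theorem 1 classifies all such rules. If $\Gamma(q)>\sqrt q$ for even one $q\in(0,1)$, then every consumption plan can be financed almost surely, with an almost surely finite number of accounts and trades, from any capital above its cost under the maintenance margin alone. The martingale formula of Cuoco and Liu then holds with the maintenance rates, and the initial rates do not enter. If $\Gamma(q)\le\sqrt q$ for all $q$, this conclusion fails, however many accounts are used.

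The reason for the square root is as follows. A position of unit size produces an allowance $\delta$ in a time of order $\delta^2$. Let each of $N$ accounts in turn hold the position until this happens, and then sell all but a fraction $1/N$ of it. The combined allowance is $N\delta\,\Gamma(1/N)$. Making this of order one takes a total time of order
$$N\delta^2=\frac{1}{N\,\Gamma(1/N)^2}.$$

Theorems 2 and 3 give the consequences for welfare. Above the threshold, the utility attainable with $N$ accounts converges to that attainable under the maintenance margin alone. For constant coefficients, CRRA utility of terminal wealth and $\Gamma(q)=q^\alpha$, the loss has exact order $N^{-(1-2\alpha)^+}$ when the desired portfolio lies strictly between the two margin limits. Under Regulation T the order is $1/N$ whenever that portfolio violates the initial margin.

Almost sure hedging with a number of accounts fixed in advance behaves differently. With constant coefficients and a rule above the threshold, Theorem 4 identifies the limiting cost of a European claim of linear growth. The initial margin survives in this limit, but acts only at time zero.

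Heath and Jarrow (1987) gave an early analysis of margins under continuous trading. The duality theory of Cvitanić and Karatzas (1992, 1993) and the later models of Liu and Longstaff (2004) and Gârleanu and Pedersen (2011) constrain current positions and wealth. The same is true of the work on face-lifting by Broadie, Cvitanić, and Soner (1998), Chassagneux, Elie, and Kharroubi (2015), and Bouchard, Elie, and Moreau (2018). We know of no earlier solution of a hedging or consumption problem with two margin levels and several accounts.

Gains from splitting a position have been studied for capital requirements by Wang (2016), and for deleveraging rules by Campbell et al. (2026) and Schlegel and Mamageishvili (2026). Those gains arise from dividing a given position at one date. Both of our margin functions are subadditive, so the gain here comes entirely from the fluctuation of prices over time. It is related in spirit to the tax-timing option of Constantinides (1983) and to the local time in Carr and Jarrow (1990). The proof of Theorem 4 borrows from game-theoretic probability (Vovk 2012) the device of small side portfolios that become large on unfavorable paths.

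Section 2 sets up the model. Section 3 establishes the threshold. Sections 4 and 5 treat welfare, Section 6 treats European claims, and Section 7 concludes.

## 2. THE ECONOMIC SETTING

*Securities Market.* Time runs over $[0,T]$, and the filtration is the augmented filtration of an $n$-dimensional Brownian motion $w$. All processes are progressively measurable. There are $n$ stocks, which pay no dividends, with prices $S$ and cumulative returns $\rho$ given by
$$dS_j=S_j\,d\rho_j,\qquad d\rho=\mu\,dt+\sigma\,dw.$$
The lending rate is $r$ and the borrowing rate is $R$.

ASSUMPTION 1. *The processes $\mu,\sigma,r,R$ are bounded, $0\le r\le R$, and $\sigma\sigma^\top$ is uniformly positive definite.*

For a bounded process $\nu$, let $\mathrm E^\nu$ denote expectation under the equivalent measure that gives $\rho$ the drift $\nu$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

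*Margins.* A position is a vector $\theta\in\mathbb R^n$ of dollar amounts. Its initial and maintenance margins are
$$I(\theta)=\sum_j(\lambda_+\theta_j^++\lambda_-\theta_j^-),\qquad M(\theta)=\sum_j(m_+\theta_j^++m_-\theta_j^-).$$

ASSUMPTION 2. *$0<m_+<\lambda_+<1$ and $0<m_-<\lambda_-$.*

Both assumptions are in force throughout. Put $\Delta=I-M$. Each of $I$, $M$ and $\Delta$ is sublinear and comparable to $|\theta|$. For $J\in\{I,M\}$ let
$$K_J=\{\pi:J(\pi)\le1\},\qquad J^*(v)=\max_{\pi\in K_J}\pi^\top v .$$
Thus $I^*(v)=\max_j\max\{v_j/\lambda_+,-v_j/\lambda_-\}$ and $\theta^\top v\le I(\theta)I^*(v)$.

*Consumption and Wealth.* A plan $(c,\xi)$ consists of a consumption rate $c\ge0$ with $\int_0^Tc\,dt<\infty$ and a terminal payment $\xi\ge0$. If $\theta$ is the consolidated position, wealth follows
$$dW=\big(f(W,\theta)-c\big)\,dt+\theta^\top d\rho-dF, \tag{1}$$
where $F$ is nondecreasing, starts at zero, and represents free disposal. Interest is computed as in Cuoco and Liu (2000): for a fixed $\iota\in[0,1]$,
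$$f(W,\theta)=rz^+-Rz^-,\qquad z=W-\sum_j\theta_j^+-\iota m_-\sum_j\theta_j^- .$$
In particular, short-sale proceeds earn nothing. The function $f$ is Lipschitz, concave, positively homogeneous and nondecreasing in $W$. Hence setting $F=0$ can only raise wealth, and a sum of solutions of (1) is again a solution, possibly with more disposal.

A *fund* is a positive solution with $c=F=0$ whose weights $\pi=\theta/W$ lie in $K_M$. Every fund has moments of all orders and satisfies
$$W(t)\ge\kappa\,W(0)\exp\Big(\int_0^t\pi^\top d\rho\Big). \tag{2}$$

*Margin Accounts.* Consider one account with equity $X$ and position $\theta$. A price move changes its excess equity $X-I(\theta)$ by $\ell(\theta)^\top d\rho$, where
$$\ell_j(\theta)=(1-\lambda_+)\theta_j^+-(1+\lambda_-)\theta_j^- .$$
In our continuous-time version of Regulation T, the broker keeps a memorandum balance $A$ that must remain nonnegative. Trades and cash flows change $A$ by the same amount as they change excess equity. Price moves leave $A$ unchanged, except that it is raised whenever excess equity would exceed it.

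Define the *allowance* by $D=A-(X-I(\theta))$. The condition $A\ge0$ reads $X\ge I(\theta)-D$. Cash flows do not affect $D$, and between trades
$$dD=-\ell(\theta)^\top d\rho+dL,\qquad D\ge0, \tag{3}$$
where $L$ is continuous, nondecreasing, and grows only when $D=0$. Every account starts empty, with $D=0$.

Under Regulation T, trades do not affect $D$ either. More generally, a *rule* is a nondecreasing function $\Gamma:[0,1]\to[0,1]$ with $\Gamma(1)=1$. A trade from $\theta$ to $\theta'$ replaces $D$ by
$$D'\in[0,\Gamma(q)D],\qquad q=\min\{1,I(\theta')/I(\theta)\}, \tag{4}$$
with $q=1$ if $\theta=0$. The investor chooses $D'$ in this interval, and so may waive any part of an allowance.

*Trading Strategies.* The investor has accounts $k=1,\dots,N$, with positions $\theta^k$ and allowances $D^k$ obeying (3) and (4). Each account trades at stopping times, almost surely finitely often, and holds a fixed number of shares in between. Successive trades may take place at the same instant.

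There is also an account $0$, which always meets the initial margin and may be traded continuously. The consolidated position is $\theta=\sum_{k\ge0}\theta^k$. Cash moves freely between accounts, so a strategy is *admissible* if at all times
$$W\ge I(\theta^0)+\sum_{k\ge1}\max\{M(\theta^k),\,I(\theta^k)-D^k\}. \tag{5}$$
We call the $k$th summand the *requirement* of account $k$. By $N=\infty$ we mean that a sequence of accounts is available and that almost surely only finitely many are used.

Subadditivity and (5) give
$$M(\theta)\le W,\qquad \sum_{k\ge0}I(\theta^k)\le CW,\qquad \sum_{k\ge0}I(\theta^k)\le W+\sum_{k\ge1}D^k . \tag{6}$$

## 3. THE COST OF A CONSUMPTION PLAN

Let $P_N(c,\xi)$ be the infimum of the initial wealths from which an admissible $N$-account strategy pays $c$ and ends with $W(T)\ge\xi$. For $J\in\{I,M\}$, let $P_J(c,\xi)$ be the same infimum with (5) replaced by $W\ge J(\theta)$. Then
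$$P_I=P_0\ge P_1\ge P_2\ge\dots\ge P_\infty\ge P_M .$$
In our notation, Theorem 1 of Cuoco and Liu (2000) states that
$$P_M(c,\xi)=\sup_{\nu\text{ bounded}}\mathrm E^\nu\Big[\int_0^Te^{-\int_0^t\tilde f(\nu)ds}c(t)\,dt+e^{-\int_0^T\tilde f(\nu)ds}\xi\Big], \tag{7}$$
where $\tilde f(\nu)=\max_{\pi\in K_M}[f(1,\pi)+\pi^\top\nu]$.

Call a rule *lenient* if $\Gamma(q_0)>\sqrt{q_0}$ for some $q_0\in(0,1)$, and *strict* otherwise. For a lenient rule, $\Gamma(q_0)=q_0^a$ with $a\in[0,1/2)$. The first lemma shows that such a rule lets the investor build up a position quickly at almost its maintenance margin.

LEMMA 1. *Suppose that $\Gamma(q_0)\ge q_0^a$ for some $q_0\in(0,1)$ and $a\in[0,1/2)$. Given $\varepsilon\in(0,1)$ and $\bar\nu<\infty$, there are $\eta_0>0$, $N_0$ and $C$ with the following property.*

*Let $N\ge N_0$, let $\tau\le T$ be a stopping time, and let $\phi$ be a position known at $\tau$. Put $\phi_j(t)=\phi_jS_j(t)/S_j(\tau)$. Let $\tau'$ be the first time at which some price has changed by the fraction $\eta_0$ since $\tau$, or $T$ if that is earlier. Then $N$ accounts, empty at $\tau$, can be run on $[\tau,\tau')$ so that, for some stopping time $\tau''\in[\tau,\tau']$:*

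*(i) their combined position is $\chi(t)\phi(t)$, where $0\le\chi\le2$ and $\chi=1$ on $[\tau'',\tau')$;*

*(ii) their combined requirement is at most $M(\phi)+\varepsilon I(\phi)$, and $D^k\le\Delta(\theta^k)$ for every $k$;*

*(iii) $\mathrm E^\nu[\tau''-\tau\mid\mathcal F_\tau]\le CN^{2a-1}$ whenever $|\nu|\le\bar\nu$.*

*Proof.* We may assume that $\phi\ne0$ and that all allowances are zero at $\tau$. For $N\ge4/\varepsilon$, choose an integer $i\ge0$ with
$$\beta:=q_0^{-i}/N\in(q_0\varepsilon/4,\ \varepsilon/4],$$
and put $\delta=(1-\beta)\Delta(\phi)(N\beta)^a/N$.

The accounts become active one after another. The active account holds $\beta\phi(t)$ until its allowance reaches $\delta$. It then makes $i$ successive sales, each leaving the fraction $q_0$, and from then on holds $\phi(t)/N$. By (4) it can keep the allowance $(N\beta)^{-a}\delta=(1-\beta)\Delta(\phi)/N$, and it waives any excess. Let $t_k$ be the time at which account $k$ sells, and let $\tau''=t_N\wedge\tau'$. This gives (i).

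For (ii), put
$$Y(t)=-\int_\tau^t\ell(\phi(s))^\top d\rho=-\sum_j\ell_j(\phi)\Big(\frac{S_j(t)}{S_j(\tau)}-1\Big).$$
Since $\beta>q_0\varepsilon/4$, we can fix $\eta_0$, independently of $N$ and $\phi$, so that $\eta_0\le\beta/2$ and $|Y|\le\beta\Delta(\phi)/4$ on $[\tau,\tau']$. After $t_k$ we then have
$$ND^k(t)=(1-\beta)\Delta(\phi)+Y(t)-Y(t_k)\in\big[(1-\tfrac32\beta)\Delta(\phi),\ (1-\tfrac12\beta)\Delta(\phi)\big].$$
Hence $D^k\le\Delta(\theta^k)$, and the requirement of account $k$ is at most
$$\frac{(1+\frac12\beta)I(\phi)-(1-\frac32\beta)\Delta(\phi)}{N}\le\frac{M(\phi)+2\beta I(\phi)}{N}.$$
The active account has $D^k\le\delta\le(1-\beta)\beta\Delta(\phi)\le\Delta(\theta^k)$, and its requirement is at most $2\beta I(\phi)$. Adding the requirements proves (ii).

While account $k$ is active, (3) gives
$$d(D^k)^2=2\beta D^k\,dY+\beta^2\,d\langle Y\rangle . \tag{8}$$
By Assumptions 1 and 2, $d\langle Y\rangle\ge\kappa|\phi|^2dt$, and the drift of $Y$ is bounded by $C|\phi|$. Also $D^k\le\delta\le C|\phi|N^{a-1}$. For large $N$ the drift in (8) is therefore at least $\kappa|\phi|^2$. By optional stopping, each account is active for a conditional expected time of at most $C\delta^2/|\phi|^2\le CN^{2a-2}$. Summing over the accounts proves (iii). □

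The second lemma limits what any strategy can achieve.

LEMMA 2. *Suppose that $\Gamma(q)\le q^a$ on $(0,1]$ for some $a\in[0,1/2]$. Let $1\le N<\infty$, or let $N=\infty$ and $a=1/2$, in which case $N^{1-2a}$ is read as $1$. Consider an admissible $N$-account strategy with $W(0)=1$, $c=F=0$ and weights $\pi=\theta/W$.*

*(a) If $\pi^*\in\mathbb R^n$ satisfies $I(\pi^*)>1$ and $|\nu|\le\bar\nu$, then*
$$\mathrm E^\nu\int_0^T|\pi(t)-\pi^*|^2dt\ge\kappa N^{2a-1},$$
*where $\kappa$ depends on $\pi^*$ and $\bar\nu$ but not on $N$, $\nu$ or the strategy.*

*(b) For every $v\in\mathbb R^n$, $\ \limsup_{h\downarrow0}\mathrm E^{v/h}[W(h)]\le e^{I^*(v)}$.*

*Proof.* Fix $\varepsilon>0$. For $k\ge1$ let $\omega^k=\varepsilon I(\theta^k)^{2a}$, with $\omega^k=\varepsilon$ if $a=0$. Define
$$\psi(D,\omega)=\sqrt{D^2+\omega^2}-\omega,\qquad \Psi=\sum_{k\ge1}\psi(D^k,\omega^k).$$

*Trades do not increase $\Psi$.* The function $\psi$ increases in $D$ and decreases in $\omega$. This settles the case $a=0$, and all trades that do not lower $I(\theta^k)$. If $a>0$, an empty account has $D^k=\psi=0$. For a sale with $0<q<1$, put $s=q^{2a}$. The new value of $\psi$ is at most
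$$\psi(\sqrt s\,D,s\omega)=\frac{D^2}{\sqrt{D^2/s+\omega^2}+\omega}\le\psi(D,\omega).$$

*Between trades.* Empty accounts contribute nothing to $d\Psi$. In a nonempty account, $\omega^k>0$. The derivative $z^k=\psi_D(D^k,\omega^k)$ lies in $[0,1]$ and vanishes when $D^k=0$, so $L$ drops out of Itô's formula. Moreover $|\psi_\omega|\le1$, and all second derivatives of $\psi$ are bounded by $1/\omega$. The volatility of $D^k$ is at most $CI(\theta^k)$. The volatility of $\omega^k$ is at most $C\omega^k$, and its drift is bounded by $C(1+|\nu|)\omega^k$.

By (6), Hölder's inequality and $2-2a\ge1$,
$$\sum_k\omega^k\le C\varepsilon N^{1-2a}(1+W),\qquad \sum_k\frac{I(\theta^k)^2}{\omega^k}\le\frac{C(1+W^2)}{\varepsilon}. \tag{9}$$
Therefore, up to the increment of a martingale,
$$d\Psi\le\Big[-\sum_kz^k\ell(\theta^k)^\top\nu+C(1+W^2)\Big(\frac1\varepsilon+(1+|\nu|)\varepsilon N^{1-2a}\Big)\Big]dt. \tag{10}$$
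The stochastic integral is a true martingale because its integrand is bounded by a multiple of $1+W$. Note also that
$$\sum_kD^k\le\Psi+\sum_k\omega^k. \tag{11}$$

(a) Fix $t>0$ and take $\varepsilon=(t/N^{1-2a})^{1/2}$. Then (9)–(11) give
$$\mathrm E^\nu\sum_kD^k(t)\le C\sqrt{tN^{1-2a}} .$$
We also have $\mathrm E^\nu|W(t)-1|\le C\sqrt t$. Let $d=I(\pi^*)-1$. For $t\le\kappa N^{2a-1}$ with $\kappa$ small, the event
$$\Big\{W(t)\ge\tfrac12,\ \sum_kD^k(t)\le d/4\Big\}$$
has probability at least $1/2$. On this event (6) gives $I(\pi(t))\le1+d/2$, so $|\pi(t)-\pi^*|$ is bounded away from zero. Integrating over these $t$ proves (a).

(b) The vector $\theta-\ell(\theta)$ has nonnegative entries that sum to $I(\theta)$. Hence $I(\theta-\ell(\theta))=\lambda_+I(\theta)$. By convexity, $I(\theta-z\ell(\theta))\le I(\theta)$ for all $z\in[0,1]$. With $U=W+\Psi$, it follows from (6) and (11) that
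$$\Big(\theta^0+\sum_{k\ge1}\big(\theta^k-z^k\ell(\theta^k)\big)\Big)^{\!\top}v\le I^*(v)\Big(U+\sum_k\omega^k\Big).$$
Take $\nu=v/h$ and $\varepsilon=\sqrt h$, with $h\le\min\{1,T\}$. The weights are bounded and $\int_0^h|\nu|\,dt=|v|$, so $\mathrm E^\nu W(t)^2$ is bounded uniformly in $t\le h$ and in $h$. Adding (1) and (10) gives
$$\mathrm E^\nu U(t)\le1+C\sqrt h+\frac{I^*(v)}h\int_0^t\mathrm E^\nu U(s)\,ds,\qquad t\le h,$$
with $C$ independent of $h$. Gronwall's inequality and $W\le U$ prove (b). □

We can now state the main result.

THEOREM 1. *Under Assumptions 1 and 2, $P_\infty(c,\xi)=P_M(c,\xi)$ holds for all plans if and only if the rule is lenient. More precisely:*

*(a) If the rule is lenient, then for every plan $P_\infty(c,\xi)$ is given by (7). It does not depend on $\lambda_+$, $\lambda_-$ or $\Gamma$.*

*(b) If the rule is strict, let $\pi^*\in K_M\setminus K_I$ and let $\xi$ be the terminal value of a fund with constant weights $\pi^*$ and initial value $1$. Then $P_\infty(0,\xi)>1\ge P_M(0,\xi)$.*

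*Proof.* See the Appendix. □

REMARK 1. Part (a) does not depend on the investor's ability to store unused credit in the memorandum balance. The strategies in its proof satisfy $D^k\le\Delta(\theta^k)$. Each account can therefore be run with equity exactly $I(\theta^k)-D^k$, that is, with $A=0$. What matters is how the rule treats an existing shortfall when part of the position is sold.

## 4. CONSUMPTION CHOICES

Let $u(c,t)$ be increasing and concave in $c$, and bounded and measurable in $t$ for each $c>0$. Put
$$U(c)=\mathrm E\int_0^Tu(c(t),t)\,dt,$$
with $U(c)=-\infty$ if the negative part is not integrable. Let $V_N(x)$ be the supremum of $U$ over the consumption rates financed from $x$ with $N$ accounts. Let $V_M(x)$ be the supremum under the maintenance margin alone.

THEOREM 2. *If the rule is lenient, then $V_N(x)\uparrow V_\infty(x)=V_M(x)$ as $N\to\infty$, for every $x>0$.*

*Proof.* See the Appendix. □

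Under a lenient rule, the model of Cuoco and Liu (2000) therefore gives the limiting value of the path-dependent problem, provided that it is used with the maintenance rates.

## 5. EXPLICIT RATES

Suppose that $\mu,\sigma,r,R$ are constant, and that the investor maximizes expected utility of terminal wealth with constant relative risk aversion $b>0$. The case $b=1$ is logarithmic utility. Under the maintenance margin alone, the optimal weights are the unique maximizer $\pi^*$ over $K_M$ of
$$G(\pi)=f(1,\pi)+\pi^\top\mu-\tfrac b2|\sigma^\top\pi|^2 .$$
Let $\mathcal L_N$ be the logarithm of the ratio of the resulting certainty equivalent to the supremum of the certainty equivalents attainable with $N$ accounts. If $I(\pi^*)\le1$, then $\mathcal L_N=0$.

THEOREM 3. *In this setting, let $I(\pi^*)>1$ and $\Gamma(q)=q^\alpha$ with $\alpha\ge0$, where $\alpha=0$ means $\Gamma\equiv1$. There are $\kappa,C>0$ such that the following hold.*

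*(a) If $\alpha=0$, then $\kappa/N\le\mathcal L_N\le C/N$ for $1\le N<\infty$.*

*(b) If $0<\alpha<1/2$, then $\mathcal L_N\ge\kappa N^{2\alpha-1}$ for $1\le N<\infty$. If in addition $M(\pi^*)<1$, then $\mathcal L_N\le CN^{2\alpha-1}$.*

*(c) If $\alpha\ge1/2$, then $\kappa\le\mathcal L_N\le C$ for $1\le N\le\infty$.*

*Proof.* See the Appendix. □

With one stock, for example, both $I(\pi^*)>1$ and $M(\pi^*)<1$ hold when the ratio $(\mu-R)/(b\sigma^2)$ lies strictly between $1/\lambda_+$ and $1/m_+$.

## 6. HEDGING COSTS WITH A FIXED NUMBER OF ACCOUNTS

The number of accounts used in Theorem 1(a) is finite but need not be bounded. We now show that this distinction matters for hedging.

Let $\sigma,r,R$ be constant. Write $y=(\log S_j)_j$, so that $dy=d\rho-\bar\sigma\,dt$ with $\bar\sigma_j=\frac12(\sigma\sigma^\top)_{jj}$. Consider the claim $\xi=g(y(T))$, where $g$ is lower semicontinuous and
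$$0\le g(y)\le B\Big(1+\sum_je^{y_j}\Big). \tag{12}$$
For $J\in\{I,M\}$, the *face-lift* of $g$ is
$$\mathcal F_Jg(y)=\sup_{v\in\mathbb R^n}e^{-J^*(v)}g(y+v).$$
It satisfies (12), because $J^*(v)\ge\max\{0,v_1,\dots,v_n\}$. It is locally Lipschitz, because $\mathcal F_Jg(y+v)\le e^{J^*(v)}\mathcal F_Jg(y)$.

We use the following form of Theorems 1 and 4 of Cuoco and Liu (2000) for constant coefficients. Under the single constraint $W\ge J(\theta)$, the least wealth at time $t<T$ from which the claim can be hedged is $p_J(t,y(t))$, where
$$p_J(t,y)=\sup_{(k,\nu)}\mathrm E\Big[e^{-\int_t^Tk\,ds}\,\mathcal F_Jg\Big(y+\int_t^T(\nu-\bar\sigma)\,ds+\sigma\big(w(T)-w(t)\big)\Big)\Big]. \tag{13}$$
The supremum is over processes $(k,\nu)$ with values in a fixed bounded set determined by $f$.

Since these controls are bounded, $p_J$ is jointly continuous up to $t=T$, where it equals $\mathcal F_Jg$. It depends on time only through $T-t$, so it is also defined for $t<0$. It satisfies (12), since holding $B$ dollars and $B$ shares of each stock hedges the claim.

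Write $p=p_M$ and define
$$\hat p=\sup_{v\in\mathbb R^n}e^{-I^*(v)}\,p\big(0,y(0)+v\big). \tag{14}$$
Thus $\hat p$ is obtained by face-lifting the payoff with the maintenance margin, pricing the result, and face-lifting that price with the initial margin.

THEOREM 4. *Let $\sigma,r,R$ be constant and let $\xi=g(y(T))$, with $g$ lower semicontinuous and satisfying (12).*

*(a) For every rule and every finite $N$, $P_N(0,\xi)\ge\hat p$. For a strict rule, also $P_\infty(0,\xi)\ge\hat p$.*

*(b) For a lenient rule, $\lim_{N\to\infty}P_N(0,\xi)=\hat p$, whereas $P_\infty(0,\xi)=p(0,y(0))$.*

*Proof.* (a) Take a hedge with initial wealth $x>0$ and no disposal. By (6) it meets the maintenance margin, so $W(h)\ge p(h,y(h))$ for $0<h<T$. Under the drift $v/h$, the law of $y(h)$ converges to the point mass at $y(0)+v$ as $h\downarrow0$. Since $p$ is continuous and nonnegative, Lemma 2(b) gives
$$p(0,y(0)+v)\le\liminf_{h\downarrow0}\mathrm E^{v/h}[W(h)]\le xe^{I^*(v)} .$$
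Here the lemma is applied with $a=0$ for finite $N$, and with $a=1/2$ for a strict rule. Hence $x\ge\hat p$.

(b) The value of $P_\infty$ follows from Theorem 1. For the limit, we may assume $g\not\equiv0$, so that $p>0$. Fix $\varepsilon\in(0,1)$. We construct a hedge that uses a deterministic number of accounts and costs $\hat p+(2n+9)\varepsilon$.

The hedge includes $2n+3$ *auxiliary funds*. Each starts with $\varepsilon$ and has weights in $K_I$, so each covers its own initial margin. Let $\zeta$ be the first time at which they are together worth at least $B(1+\sum_jS_j)$, with $\zeta=\infty$ if there is no such time. At $\zeta$ the investor closes all positions and switches to the static hedge. We therefore need only describe the strategy before $\zeta$.

*Step 1: Confining the prices.* The first $2n$ funds hold, for each stock $j$, the constant weight $1/\lambda_+$ or $-1/\lambda_-$ in that stock alone. By (2) they are worth at least
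$$\kappa\varepsilon\sum_j\big(S_j^{1/\lambda_+}+S_j^{-1/\lambda_-}\big).$$
Since $\lambda_+<1$, this exceeds $B(1+\sum_jS_j)$ when $y$ lies outside some compact set $\mathcal Y$. Before $\zeta$, therefore, $y\in\mathcal Y$, all prices lie in an interval $[\underline S,\bar S]\subset(0,\infty)$, and every auxiliary fund is worth less than $\bar W=B(1+n\bar S)$.

*Step 2: A smooth hedge.* For constant $\nu$, wealth under the maintenance margin, discounted at the rate $\tilde f(\nu)$, is a supermartingale under $\mathrm E^\nu$. Hence, for $s>0$ and $t+s<T$,
$$p(t,y)\ge e^{-\tilde f(\nu)s}\,\mathrm E\,p\big(t+s,\ y+(\nu-\bar\sigma)s+\sigma w(s)\big).$$
Let $\bar p(t,y)$ be the average of $p(t-s',y-y')$ against a smooth density in $(s',y')$ with compact support in $\{s'>0\}$. Then $\bar p$ is smooth and positive up to $t=T$, and it satisfies the same inequality. Letting $s\downarrow0$ gives, for all $\nu\in\mathbb R^n$,
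$$\bar p_t+\mathcal A\bar p\le\tilde f(\nu)\bar p-\nu^\top\nabla\bar p,\qquad \mathcal A=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)-\bar\sigma^\top\nabla .$$
By convex duality, $\inf_\nu[\tilde f(\nu)-\pi^\top\nu]$ equals $f(1,\pi)$ on $K_M$ and $-\infty$ elsewhere. Therefore
$$M(\nabla\bar p)\le\bar p,\qquad \bar p_t+\mathcal A\bar p\le f(\bar p,\nabla\bar p).$$
By Itô's formula, $\bar p(t,y(t))$ solves (1) with $c=0$ and the position $\theta^*(t)=\nabla\bar p(t,y(t))$.

Now apply (13) with $J=I$, horizon $h$ and payoff $p(0,\cdot)$. It shows that the cost of delivering $p(0,y(h))$ at time $h$ under the initial margin tends to $\hat p$ as $h\downarrow0$. Choose $h\in(0,T)$ and the support of the density so small that this cost is below $\hat p+\varepsilon$ and, on $\mathcal Y$,
$$\bar p(h,\cdot)\le p(0,\cdot)+\varepsilon,\qquad \bar p(T,\cdot)\ge g-\varepsilon .$$
The *main hedge* delivers $p(0,y(h))$ in account $0$ and then follows $\theta^*$. Including $2\varepsilon$ in cash to cover the gaps at $h$ and $T$, it costs $\hat p+3\varepsilon$. It remains to make $\theta^*$ admissible on $[h,T]$.

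*Step 3: Bounding the number of revisions.* Fix a small $\eta\in(0,1)$. Let $\tau_0=h$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $|\rho(t)-\rho(\tau_i)|=\eta$ or $t=\tau_i+\eta$. On $[\tau_i,\tau_{i+1})$, let $\phi(t)$ be the buy-and-hold position that equals $\theta^*(\tau_i)$ at $\tau_i$.

The gradient $\nabla\bar p$ is uniformly continuous on $[0,T]\times\mathcal Y$. We can therefore choose $\eta$ so that no price doubles within an interval and, before $\zeta$,
$$I(\theta^*-\phi)+M(\phi)\le M(\theta^*)+\varepsilon . \tag{15}$$
Because $\phi$ is bounded and buy-and-hold, there is a constant $C_1$ such that, on each interval and before $\zeta$,
$$\Delta(\phi(t))\le C_1,\qquad\Big|\int_{\tau_i}^t\ell(\phi)^\top d\rho\Big|\le C_1 . \tag{16}$$

A further auxiliary fund holds no stock before $h$. On $[\tau_i,\tau_{i+1})$ it has weights $\kappa_1(\rho(t)-\rho(\tau_i))$, with $\kappa_1>0$ small enough that they lie in $K_I$. We have
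$$\int_{\tau_i}^t(\rho-\rho(\tau_i))^\top d\rho=\tfrac12|\rho(t)-\rho(\tau_i)|^2-\tfrac12\operatorname{tr}(\sigma\sigma^\top)(t-\tau_i).$$
At most $T/\eta$ intervals have length $\eta$. By (2), after $i$ completed intervals this fund is therefore worth at least $\kappa\varepsilon\exp(\kappa_1\eta^2(i-T/\eta)/2)$. Since it stays below $\bar W$ before $\zeta$, at most a deterministic number $n_0$ of intervals begin before $\zeta\wedge T$.

*Step 4: Preparing the allowances.* Use $N=n_0N'$ accounts, divided into $n_0$ batches of size $N'$. Write $\Gamma(q_0)=q_0^a$ with $a<1/2$. Choose a power $q$ of $q_0$ in $(q_0/N,1/N]$, and put
$$H=\frac{\varepsilon}{2\bar S},\qquad\delta=\frac{(2C_1+1)\,q^{-a}}{N'} .$$
Starting at time $0$, each account in turn holds $H$ shares of stock 1 until its allowance reaches $\delta$. By successive sales, each leaving the fraction $q_0$, it then reduces its holding to $qH$ shares and keeps the allowance $(2C_1+1)/N'$.

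The total number of these shares first rises, to at most $2H$, and afterward only falls. An auxiliary fund that starts with $\varepsilon$ can therefore pay for them in full.

Let $z=D^k/\delta\in[0,1]$, where $k$ is the active account. Apply Itô's formula to $(D^k)^2$ and sum over the active periods. If the preparation is unfinished at a time $t<\zeta$, this gives
$$N\delta^2\ge-2(1-\lambda_+)H\delta\int_0^tzS_1\,d\rho_1+(1-\lambda_+)^2H^2\int_0^tS_1^2\,d\langle\rho_1\rangle .$$
Hence, with constants independent of $N$,
$$\int_0^t\frac{zS_1}{\bar S}\,d\rho_1\ge\frac{\kappa t-CN\delta^2}{\delta}.$$
The last auxiliary fund holds the weight $zS_1/\bar S\in[0,1]$ in stock 1 during the preparation, and no stock afterward. Since $\delta$ is of order $N^{a-1}$ and $a<1/2$, both $\delta$ and $N\delta^2$ tend to zero. By (2), for large $N$ this fund would exceed $\bar W$ at time $h$ if the preparation were still unfinished. Fix such an $N$. Then the preparation is complete by time $h$ unless $\zeta\le h$.

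*Step 5: Carrying the hedge.* At each $\tau_i$, the batch in use, if any, is closed. Each account of a fresh batch exchanges its $qH$ shares for $\phi/N'$. Account $0$ holds $\theta^*-\phi$, together with the positions of all auxiliary funds other than the one that pays for the shares in Step 4.

If $I(\phi(\tau_i))\le\varepsilon$, the requirement of the batch is at most $2\varepsilon$ throughout the interval. Otherwise the exchange raises the initial margin of each account, so by (4) no allowance is lost. While waiting, each allowance has fallen by at most $qH\bar S\le1/N'$. By (3) and (16), throughout the interval,
$$N'D^k\ge(2C_1+1)-1-C_1\ge\Delta(\phi).$$
The requirement of the batch is then $M(\phi)$.

In both cases, (15) shows that carrying $\theta^*$ requires at most $M(\theta^*)+3\varepsilon\le\bar p+3\varepsilon$. An additional $3\varepsilon$ in cash therefore secures (5). The total cost is
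$$(\hat p+3\varepsilon)+(2n+3)\varepsilon+3\varepsilon=\hat p+(2n+9)\varepsilon .$$
Since $P_N$ is nonincreasing in $N$ and $\varepsilon$ is arbitrary, (b) follows from (a). □

As an illustration, take one stock and a call with strike $K$. The hedge always borrows. Its cost under a single margin rate $m\in(0,1)$ is therefore the Black–Scholes value, at the rate $R$, of the face-lifted payoff:
$$p^{(m)}(S)=S\,\Phi(d+\sigma\sqrt T)-Ke^{-RT}\Phi(d)+m\bar K\Big(\frac S{\bar K}\Big)^{1/m}e^{(\frac1m-1)(R+\frac{\sigma^2}{2m})T}\,\Phi\Big(-d-\frac{\sigma\sqrt T}m\Big).$$
Here $\Phi$ is the standard normal distribution function, $\bar K=K/(1-m)$, and
$$d=\frac{\log(S/\bar K)+(R-\sigma^2/2)T}{\sigma\sqrt T}.$$
Formula (14) becomes
$$\hat p=\sup_{S'\ge S}\,(S/S')^{1/\lambda_+}\,p^{(m_+)}(S').$$

Take the parameters of the call example in Cuoco and Liu (2000), namely $S=K=50$, $R=0.08$, $\sigma=0.40$ and $T=0.75$. With $\lambda_+=0.50$ and $m_+=0.25$, the costs are approximately as follows.

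| Setting | Hedging cost |
|---|---|
| Initial margin at all times | 14.9 |
| Strict rule, any $N\le\infty$ | at least 13.4 |
| Lenient rule, limit of $P_N$ | 13.4 |
| Lenient rule, $N=\infty$ | 9.9 |
| Maintenance margin alone | 9.9 |

## 7. CONCLUDING REMARKS

Whether an initial margin adds anything to a maintenance margin depends on what happens to an account's allowance when part of its position is sold. Among the rules considered here, the initial margin withstands unlimited account splitting exactly when $\Gamma(q)\le\sqrt q$ for all $q$. Pro rata forfeiture meets this condition. Preserving the allowance in dollars, as Regulation T does, fails it.

These conclusions concern a model with costless trading, continuous marking and consolidated interest. Actual Regulation T computations are made daily, and our strategies may need many accounts and high turnover, so the theorems do not show that evasion is cheap in practice.

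Within the model, we have not determined the exact value of $P_\infty$ under a strict rule, or the exact order of $\mathcal L_N$ when $0<\alpha<1/2$ and $M(\pi^*)=1$.

## APPENDIX

We prove Theorems 1–3 here. Several constructions divide time into cycles, and we count the cycles as follows. If $Z$ is an Itô process with bounded coefficients and $\tau_0\le\tau_1\le\dots\le T$ are stopping times, then
$$\mathrm E\sum_i|Z(\tau_{i+1})-Z(\tau_i)|^2\le C, \tag{17}$$
where $C$ depends only on $T$ and the bounds. This follows by treating the drift and martingale parts separately. If each completed cycle moves $Z$ by at least $\eta$, the expected number of cycles is thus at most $1+C/\eta^2$. In particular, cycles defined recursively in this way cannot accumulate.

*Proof of Theorem 1.* (a) Since $P_\infty\ge P_M$, only the reverse inequality needs proof. Let $(\theta^*,W^*)$ finance $(c,\xi)$ from $x$, with $W^*\ge M(\theta^*)$. We may take $F=0$, so that $W^*$ is continuous. Fix $\varepsilon>0$. Let $C_f$ be a Lipschitz constant of $f$ in $\theta$, and define
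$$\operatorname{err}(\tau,t)=\sup_{\tau\le s\le t}\Big|\int_\tau^s(\theta-\theta^*)^\top d\rho\Big|+C_f\int_\tau^t|\theta-\theta^*|\,ds .$$

*Step 1: Tracking in probability.* We claim that, for every stopping time $\tau\le T$ and every $\varepsilon'>0$, a deterministic finite number of accounts can be run on $[\tau,T]$ with combined requirement at most $W^*+\varepsilon$ and with
$$P\big(\operatorname{err}(\tau,T)\ge\varepsilon'\big)\le\varepsilon'.$$
For the last condition it suffices to make $\int_\tau^T|\theta-\theta^*|^2dt$ arbitrarily small in probability.

Let $\pi^*=\theta^*/W^*$ where $t\ge\tau$ and $W^*>0$, and let $\pi^*=0$ elsewhere. This process takes values in the compact convex set $K_M$. On the grid $s_i=iT/n_0$, let $\bar\pi_i\in K_M$ be the average of $\pi^*$ over $[s_{i-1},s_i]$, with $\bar\pi_0=0$. On $[s_i,s_{i+1})$, set
$$\varphi=\bar\pi_i\,\min\{W^*(s_i),n_0\}$$
until $W^*$ first falls to $W^*(s_i)-\varepsilon/2$. Set $\varphi=0$ for the rest of that interval.

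The process $\varphi$ is bounded, vanishes before $\tau$, changes at most $2n_0$ times, and satisfies $M(\varphi)\le W^*+\varepsilon/2$. Lagged grid averages converge in $L^2[0,T]$, and the paths of $W^*$ are uniformly continuous. Hence $\int_\tau^T|\varphi-\theta^*|^2dt\to0$ almost surely as $n_0\to\infty$.

Fix $n_0$, and choose $\varepsilon''\in(0,1)$ with $\varepsilon''I(\varphi)\le\varepsilon/2$. Let $\eta_0$ be given by Lemma 1 for $\varepsilon''$, and let $0<\eta\le\eta_0$. Start a cycle at $\tau$. Start a new one whenever $\varphi$ changes or some price has changed by the fraction $\eta$ since the current cycle began. In each cycle use the strategy of Lemma 1, with $\phi$ equal to the current value of $\varphi$, and close all accounts when the cycle ends.

The combined requirement is at most $M(\varphi)+\varepsilon/2\le W^*+\varepsilon$. The combined position $\theta$ is bounded uniformly in $N$ and $\eta$. By (17), the expected number of cycles is finite, and it does not depend on $N$. By Lemma 1, the inequality $|\theta-\varphi|\le\eta|\varphi|$ therefore holds outside a set of times whose expected length tends to zero as $N\to\infty$. Choosing $n_0$ large, then $\eta$ small, and then $N$ large proves the claim.

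*Step 2: Tracking almost surely.* Put $\varepsilon_i=2^{-i}\varepsilon$ and $T_0=0$. At $T_{i-1}$, start the strategy of Step 1 with $\varepsilon'=\varepsilon_i$. Follow it until
$$T_i=\inf\{t\ge T_{i-1}:\operatorname{err}(T_{i-1},t)\ge\varepsilon_i\}\wedge T,$$
and close all accounts at that time.

Since $P(T_i<T)\le\varepsilon_i$, almost surely $T_i=T$ for some $i$. The concatenated strategy thus uses finitely many accounts and trades on almost every path. Its combined requirement is at most $W^*+\varepsilon$. By continuity of the errors,
$$\sum_i\operatorname{err}(T_{i-1},T_i)\le\varepsilon\qquad\text{almost surely.}$$

*Step 3: The budget.* Let $W$ solve (1) with this position, consumption $c$, $F=0$ and $W(0)=x+3\varepsilon$. As long as $W\ge W^*$, we have
$$f(W,\theta)-f(W^*,\theta^*)\ge-C_f|\theta-\theta^*|,$$
and hence $W-W^*\ge2\varepsilon$. By continuity, $W\ge W^*+2\varepsilon$ on all of $[0,T]$. So (5) holds and $W(T)\ge\xi$. This gives $P_\infty(c,\xi)\le x+3\varepsilon$ and proves (a).

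(b) The fund itself shows that $P_M(0,\xi)\le1$. Let $\gamma(t)$ be a bounded, progressively measurable supergradient of $f(1,\cdot)$ at $\pi^*$. One may take the interest rate that applies at $\pi^*$, multiplied by a fixed supergradient at $\pi^*$ of
$$\pi\mapsto1-\sum_j\pi_j^+-\iota m_-\sum_j\pi_j^- .$$
Put $\nu=\sigma\sigma^\top\pi^*-\gamma$. Under $\mathrm E^\nu$, the logarithm of a fund with weights $\pi$ has drift
$$f(1,\pi)+\pi^\top\nu-\tfrac12|\sigma^\top\pi|^2 .$$
This falls short of its value at $\pi^*$ by at least $\frac12|\sigma^\top(\pi-\pi^*)|^2$.

Suppose that an admissible strategy with $N=\infty$ hedges $\xi$ from $x>0$. We may take $F=0$. By Lemma 2(a) with $a=1/2$, applied after scaling by $x$,
$$0\le\mathrm E^\nu\log\frac{W(T)}\xi\le\log x-\tfrac12\,\mathrm E^\nu\int_0^T|\sigma^\top(\pi-\pi^*)|^2dt\le\log x-\kappa .$$
The constant $\kappa$ does not depend on the strategy. Hence $P_\infty(0,\xi)\ge e^\kappa>1$. □

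*Proof of Theorem 2.* Clearly $V_N$ is nondecreasing in $N$, and $V_N\le V_\infty\le V_M$. Let $c$ be financed from $x$ under the maintenance margin, with $U(c)>-\infty$, and let $s\in(0,1)$. By homogeneity and Theorem 1, the rate $sc$ can be financed with $N=\infty$ from $sx+(1-s)x/2$.

Let $\zeta_N$ be the first time at which this strategy would use an account with index above $N$, with $\zeta_N=\infty$ if it never does. Liquidate all positions at $\zeta_N$. Use the remaining capital $(1-s)x/2$ to pay for a constant consumption rate. This finances, from $x$ and with $N$ accounts, the rate
$$c_N(t)=s\,c(t)\,1_{\{t<\zeta_N\}}+(1-s)\frac x{2T}.$$
Almost surely $\zeta_N=\infty$ for all large $N$. Monotone convergence and concavity give
$$\lim_{N\to\infty}V_N(x)\ge U\Big(sc+(1-s)\frac x{2T}\Big)\ge s\,U(c)+(1-s)\,U\Big(\frac x{2T}\Big).$$
Let $s\uparrow1$ and take the supremum over $c$. □

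*Proof of Theorem 3.* We may take $W(0)=1$ and $c=F=0$.

*Step 1: A formula for the loss.* For a strategy with weights $\pi\in K_M$, put
$$\Lambda=\int_0^T\big(G(\pi^*)-G(\pi)\big)\,dt,\qquad \nu=\mu+(1-b)\sigma\sigma^\top\pi .$$
Both $\Lambda$ and $\nu$ are bounded uniformly over strategies, and $\Lambda\ge0$. For $b\ne1$, Girsanov's theorem gives
$$\mathrm E\big[W(T)^{1-b}\big]=e^{(1-b)G(\pi^*)T}\,\mathrm E^\nu\big[e^{-(1-b)\Lambda}\big].$$
For $b=1$ we have $\mathrm E\log W(T)=G(\pi^*)T-\mathrm E^\nu\Lambda$.

These identities confirm that $\pi^*$ is optimal under the maintenance margin. Since $\Lambda$ is bounded, they also show that the logarithmic loss in certainty equivalent lies between $\kappa\,\mathrm E^\nu\Lambda$ and $C\,\mathrm E^\nu\Lambda$. In particular $\mathcal L_N\le C$, so the remaining upper bounds need only be proved for large $N$.

The function $G$ is strongly concave and Lipschitz on $K_M$, so
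$$\kappa|\pi-\pi^*|^2\le G(\pi^*)-G(\pi)\le C|\pi-\pi^*|,\qquad\pi\in K_M. \tag{18}$$
All three lower bounds now follow from Lemma 2(a), with $a=\min\{\alpha,1/2\}$.

*Step 2: The upper bound in (b).* At the start $\tau$ of a cycle, close all accounts and apply Lemma 1 with $a=\alpha$ and $\phi=\pi^*W(\tau)$. Account $0$ is empty until $\tau''$ and holds $\pi^*W(t)-\phi(t)$ afterward. End the cycle when wealth or some price has changed by the fraction $\eta\le\eta_0$.

During the cycle, the right side of (5) is at most
$$W(\tau)\big(M(\pi^*)+\varepsilon I(\pi^*)+C\eta\big).$$
Since $M(\pi^*)<1$, we can fix $\varepsilon$ and $\eta$ so that this is at most $(1-\eta)W(\tau)\le W(t)$. The strategy is therefore admissible.

By (17), applied to log prices and log wealth, the expected number of cycles under $\mathrm E^\nu$ is bounded independently of $N$. The weights equal $\pi^*$ outside the intervals $[\tau,\tau'')$. Lemma 1(iii) thus gives $\mathrm E^\nu\Lambda\le CN^{2\alpha-1}$.

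*Step 3: The upper bound in (a).* Here $\pi^*$ may lie on the boundary of $K_M$, but no trade reduces an allowance. Let $\bar\Delta=\max_{K_M}\Delta$. At the start $\tau$ of a cycle, close all accounts, waive their allowances, and write $x=W(\tau)$. End the cycle when $W$ leaves $(x/2,2x)$ or when $|\int_\tau^t\ell(\theta)^\top d\rho|$ reaches $x$. A cycle has up to two phases.

In the first phase, all wealth is held in stock 1, without borrowing. The shares pass from one account to the next, and each account holds them until its allowance reaches $2(\bar\Delta+1)x/N$. The position lies between $x/2$ and $2x$. The calculation following (8) shows that, for large $N$, this phase has conditional expected length at most $C/N$.

In the second phase, the consolidated position is divided equally among the $N$ accounts. It is set to the weights $(1-1/N)\pi^*$, and reset whenever the weights have moved from this target by $\kappa_2/N$. Choose $\kappa_2>0$ so small that the weights stay in $K_M$. By (17), there are almost surely finitely many resets. By (3) and the rule for ending the cycle,
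$$ND^k\ge2(\bar\Delta+1)x-2x=2\bar\Delta x\ge\Delta(\theta).$$
The combined requirement is therefore $M(\theta)\le W$, and the strategy is admissible. Throughout this phase $|\pi-\pi^*|\le C/N$.

Apply (17) to $\log W$ and to the process with increments $\ell(\theta)^\top d\rho/x$, where $x$ is wealth at the start of the current cycle. It shows that the expected number of cycles is bounded independently of $N$. By (18), each of the two phases then contributes at most $C/N$ to $\mathrm E^\nu\Lambda$. Hence $\mathcal L_N\le C/N$. □

## REFERENCES

BOARD OF GOVERNORS OF THE FEDERAL RESERVE SYSTEM: Credit by Brokers and Dealers (Regulation T), 12 CFR Part 220.

BOUCHARD, B., R. ELIE, and L. MOREAU (2018): Regularity of BSDEs with a Convex Constraint on the Gains-Process, *Bernoulli* 24, 1613–1635.

BROADIE, M., J. CVITANIĆ, and H. M. SONER (1998): Optimal Replication of Contingent Claims under Portfolio Constraints, *Rev. Financial Stud.* 11, 59–79.

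CAMPBELL, S., N. HEY, C. C. MOALLEMI, and M. NUTZ (2026): Risk-Based Auto-Deleveraging, arXiv:2603.15963.

CARR, P., and R. A. JARROW (1990): The Stop-Loss Start-Gain Paradox and Option Valuation: A New Decomposition into Intrinsic and Time Value, *Rev. Financial Stud.* 3, 469–492.

CHASSAGNEUX, J.-F., R. ELIE, and I. KHARROUBI (2015): When Terminal Facelift Enforces Delta Constraints, *Finance Stoch.* 19, 329–362.

CONSTANTINIDES, G. M. (1983): Capital Market Equilibrium with Personal Tax, *Econometrica* 51, 611–636.

CUOCO, D., and H. LIU (2000): A Martingale Characterization of Consumption Choices and Hedging Costs with Margin Requirements, *Math. Finance* 10, 355–385.

CVITANIĆ, J., and I. KARATZAS (1992): Convex Duality in Constrained Portfolio Optimization, *Ann. Appl. Probab.* 2, 767–818.

CVITANIĆ, J., and I. KARATZAS (1993): Hedging Contingent Claims with Constrained Portfolios, *Ann. Appl. Probab.* 3, 652–681.

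FORTUNE, P. (2000): Margin Requirements, Margin Loans, and Margin Rates: Practice and Principles, *New England Econ. Rev.*, September/October, 19–44.

GÂRLEANU, N., and L. H. PEDERSEN (2011): Margin-Based Asset Pricing and Deviations from the Law of One Price, *Rev. Financial Stud.* 24, 1980–2022.

HEATH, D. C., and R. A. JARROW (1987): Arbitrage, Continuous Trading, and Margin Requirements, *J. Finance* 42, 1129–1142.

LIU, J., and F. A. LONGSTAFF (2004): Losing Money on Arbitrage: Optimal Dynamic Portfolio Choice in Markets with Arbitrage Opportunities, *Rev. Financial Stud.* 17, 611–641.

SCHLEGEL, C., and A. MAMAGEISHVILI (2026): Path-Independent Deleveraging Rules, arXiv:2611.26623.

VOVK, V. (2012): Continuous-Time Trading and the Emergence of Probability, *Finance Stoch.* 16, 561–609.

WANG, R. (2016): Regulatory Arbitrage of Risk Measures, *Quant. Finance* 16, 337–347.
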